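\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Counting Proof of Entropic Communication Lower Bounds\\
for Sparse Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Goyal, Kimmerer, Demmel, and Zhang bound the communication of classical
sparse matrix multiplication through a linear program over entropies, to which
sparsity constraints may be added. We prove their theorem with one double count
and one explicit feasible point. The proof needs no partition of the schedule
into segments, no random variable that depends on the schedule, and no solver to
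evaluate the bound. It allows all valid constraints on the entropies of the three
loop indices, together with their Shannon consequences, which includes every
sparsity inequality that those authors display. For these constraints it improves
the bound by a factor of $\sqrt2$ and shows that the program never exceeds the
larger of two classical bounds. For other constraints valid for every schedule,
we complete the theorem with the original argument and claim no simplification.
\end{abstract}

\section{Introduction}

Multiplying two sparse matrices on a machine with a fast memory of $M$ words
forces data to move for two familiar reasons. Each of the $N$ input and output
entries involved must cross between fast and slow memory. Also, on average a word
can serve only $O(\sqrt M)$ of the $F$ scalar products each time it crosses
\cite{HK81,BDHS11}.

Dinh et al.\ \cite{DGKDZ26} recently proposed a way to bring finer information
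about the matrices into such bounds. They cut a schedule into segments, treat the
segment $s$ of a random scalar product as a random variable, and minimize its
entropy in a linear program. Their main theorem \cite[Theorem 3.4]{DGKDZ26} says
that the minimum $\tilde h(s)$ bounds the communication $Q$ by
\begin{equation}\label{eq:main}
Q\ge M\bigl(2^{\tilde h(s)}-1\bigr),
\end{equation}
even after inequalities that depend only on the sparsity structure are added to
the program. Explicit bounds are then extracted with a solver.

This paper shows that the two familiar reasons already account for
\eqref{eq:main}. Call an added constraint \emph{structural} if it follows from
the constraints of the program and the true entropies of the loop indices
(Definition~\ref{def:structural}). We work in the model of
Section~\ref{sec:model} and prove the following.
\begin{itemize}
\item One double count over the whole schedule gives
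$Q\ge\max\{N,F/(2\sqrt M)\}$ (Lemma~\ref{lem:count}).
\item One formula, which does not refer to a schedule, satisfies all structural
constraints at once (Lemma~\ref{lem:point}). For these constraints,
\eqref{eq:main} and its parallel version follow with an extra factor of $\sqrt2$
(Theorems~\ref{thm:serial} and~\ref{thm:parallel}).
\item When the added constraints involve only the loop indices, the same formula
solves the program exactly (Proposition~\ref{prop:exact}).
\end{itemize}

The simplification has two limits. First, once its segments and distributions are
set up, \cite{DGKDZ26} deduces the unevaluated inequality \eqref{eq:main} in a
few lines, and our proof is not shorter than that deduction. What we remove is
the setup and the computation needed afterwards to learn what the bound is.
Second, the theorem can be read as admitting \emph{any} inequality satisfied by
the segments of every schedule. Section~\ref{sec:general} proves this widest form
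too, but by the argument of \cite{DGKDZ26}, which we have not simplified.

\section{Background and Motivation}

\subsection{Problem and machine model}\label{sec:model}

Let $C=AB$ over a commutative semiring, with the three matrices stored
separately. A \emph{flop} is a triple $(i,j,k)$ with $A[i,j]\ne0$ and
$B[j,k]\ne0$. Executing it adds $A[i,j]B[j,k]$ to a partial sum of $C[i,k]$. Let
$F\ge1$ be the number of flops, and let $N$ be the number of entries of $A$, $B$,
and $C$ that occur in some flop. A \emph{schedule} executes each flop exactly
once, in any order.

There are $P$ processors, each with a private fast memory of $M\ge3$ words, and
one shared slow memory. A word holds an input entry or a partial sum of one output
entry. A flop needs its two inputs and its partial sum in the same fast memory.
Partial sums may be initialized to zero or merged in fast memory at no cost. As in
\cite{HK81}, the fast memories start empty and the output must end in slow memory.
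A \emph{transfer} is a load or store of one word. We write $Q$ for the total
number of transfers and $Q_{\max}$ for the largest number made by one processor.
The \emph{serial} case is $P=1$.

\subsection{Prior Work}

The bound $\Omega(F/\sqrt M)$ goes back to Hong and Kung \cite{HK81}. Irony,
Toledo, and Tiskin \cite{ITT04} proved it by applying the Loomis--Whitney
inequality \cite{LW49} to each segment of a schedule. Ballard et al.\
\cite{BDHS11} state it for sparse matrices together with the bound $Q\ge N$, and
Smith et al.\ \cite{SLLG17} obtain the sharp leading term $2F/\sqrt M$ for dense
matrices.

Lemma~\ref{lem:count} is thus a known bound up to constants and additive terms,
although we have not seen it proved without segments. Our ``stays'' are
essentially the periods of residence that \cite{BDHS11} counts within a segment.
The double count adapts the usual Cauchy--Schwarz proof of the three-dimensional
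Loomis--Whitney inequality, and was suggested by the amortized counting of
triangles in a changing graph \cite{ES09,KNNOZ18}.

The entropic program is due to \cite{DGKDZ26}, building on bounds for database
joins such as \cite{ANS17}. Section 4.3 of \cite{DGKDZ26} already remarks that one
family of its constraints gives bounds dominated by the input and output size. Our
feasible point combines two standard operations on polymatroids: splitting off a
modular part \cite{MC16} and principal extension \cite{Lov83}. We verify what we
need about them directly.

\section{I/O Complexity Bounds through Counting}

\subsection{Preliminaries}

A \emph{polymatroid} is a real function $h$ on the subsets of a finite set such
that $h(\emptyset)=0$ and each \emph{gain} $h(Y\cup\{e\})-h(Y)$, for $e\notin Y$,
is nonnegative and nonincreasing in $Y$. These conditions are the Shannon
inequalities. We write unions by juxtaposition, set $h(X\mid Y)=h(XY)-h(Y)$, and
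use $\lg$ for the logarithm to base $2$. The joint entropies of finitely valued
random variables form a polymatroid, and a variable with at most $n$ values has
entropy at most $\lg n$ \cite{Yeu02}.

\begin{fact}\label{fact:cap}
Sums of polymatroids are polymatroids. So is $\min\{u,\kappa\}$, for a polymatroid
$u$ and a constant $\kappa\ge0$.
\end{fact}

\begin{proof}
Gains add under sums. A gain of $\min\{u,\kappa\}$ is the smaller of $u(Ye)-u(Y)$
and $\max\{0,\kappa-u(Y)\}$. Both are nonnegative and nonincreasing in $Y$.
\end{proof}

Let $V=\{i,j,k\}$, and call its subsets $ij$, $jk$, and $ik$ \emph{pairs}. The
\emph{serial program} of \cite{DGKDZ26} asks for the infimum $\tilde h(s)$ of
$h(s)$ over polymatroids $h$ on $V\cup\{s\}$ such that
\begin{equation}\label{eq:serial}
h(V)=\lg F,\qquad h(s\mid V)=0,\qquad
h(X\mid s)\le\lg(2M)\ \text{ for each pair }X.
\end{equation}
The \emph{parallel program} has one more element $p$ and the further constraints
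\begin{equation}\label{eq:parallel}
h(p)\le\lg P,\qquad h(p\mid s)=0.
\end{equation}
It asks for the infimum $\tilde h(s\mid p)$ of $h(s\mid p)$.

\begin{defn}\label{def:structural}
For $X\subseteq V$, let $g_0(X)$ be the entropy of the coordinates $X$ of a
uniformly random flop. A constraint added to either program is \emph{structural}
if it holds at every feasible point of the original program that agrees with $g_0$
on the subsets of $V$.
\end{defn}

The function $g_0$ depends only on where $A$ and $B$ are nonzero. Every true
inequality among the entropies of $i$, $j$, and $k$, linear or not, is structural.

\subsection{Serial Bounds}

The first lemma is the only step of this section that examines a schedule.

\begin{lem}\label{lem:count}
Every schedule, on any number of processors, has $Q\ge\max\{N,\,F/(2\sqrt M)\}$.
\end{lem}

\begin{proof}
A \emph{stay} is a maximal time interval during which a given fast memory holds a
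given entry (for $C$, at least one partial sum of it). Consider only stays used by
some flop, and let $T$ be their number. Each accounts for a transfer of its own:
an input must be loaded, and a contribution to an output must be stored before
the stay ends. Hence $N\le T\le Q$.

Call the three stays used by a flop its first, second, and third, in order of
starting time. Put two flops in one group if they have the same second stay and
their first stays belong to the same matrix. There are at most $2T$ groups. Count
the couples $(\varphi,\psi)$ of flops in a common group with $\varphi$ executed no
later than $\psi$. A group of size $n$ has $n(n+1)/2$ couples, so by
Cauchy--Schwarz there are at least $F^2/(4T)$ in all.

Record each couple by the third stay $x$ of $\varphi$ and the first stay $z$ of
$\psi$. The record determines the couple. For example, if $x$ holds $C[i,k]$ and
$z$ holds $A[i',j]$, then the shared stay holds $B[j,k]$, so $\varphi=(i,j,k)$ and
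$\psi=(i',j,k)$. The other orders of the three matrices are symmetric.

Now $z$ starts before the shared stay, and hence before $x$. It lasts until $\psi$
is executed, and hence until $\varphi$ is. So $z$ is one of the at most $M$ stays
in progress in that fast memory when $x$ starts. There are therefore at most $TM$
records, and $F^2/(4T)\le TM$ gives $Q\ge T\ge F/(2\sqrt M)$.
\end{proof}

The second lemma concerns only the program. For a polymatroid $g$ on $V$ and a
number $m\ge0$, put
\begin{equation}\label{eq:sigma}
c(g)=\max\{g(ij),g(jk),g(ik)\},\qquad
\sigma(g,m)=\max\bigl\{0,\ c(g)-m,\ g(V)-\tfrac32m\bigr\}.
\end{equation}

\begin{lem}\label{lem:point}
The function $g$ extends to a polymatroid $h$ on $V\cup\{s\}$ with
$h(s)=\sigma(g,m)$, $h(s\mid V)=0$, and $h(X\mid s)\le m$ for each pair $X$.
\end{lem}

\begin{proof}
Write $f=g(V)$, $c=c(g)$, $\sigma=\sigma(g,m)$, and $d=\max\{0,f-m-\sigma\}$. By
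\eqref{eq:sigma}, $d\le f-c$ and $d\le m/2$. Also $\sigma\le f-3d$. This is clear
if $d=0$, and otherwise $\sigma+3d=f-m+2d\le f$.

Every gain of $g$ is at least the gain of the same element when added last, which
is at least $f-c\ge d$. So $r(X)=g(X)-d|X|$ is a polymatroid, with $r(V)=f-3d$.
For $Y\subseteq V\cup\{s\}$ and $X=Y\cap V$, define
\begin{equation}\label{eq:point}
h(Y)=d|X|+\min\bigl\{\,r(X)+\sigma\mathbf 1_{s\in Y},\ f-3d\,\bigr\}.
\end{equation}
This is a polymatroid by Fact~\ref{fact:cap}. It extends $g$ because
$r(X)\le f-3d$. The formula gives $h(s)=\sigma$ and $h(Vs)=f$, and for each pair
$X$ it gives $h(Xs)\le f-d\le\sigma+m$.
\end{proof}

\begin{thm}\label{thm:serial}
Add any structural constraints to the serial program. Then every schedule
satisfies
\begin{equation}\label{eq:chain}
M\,2^{\tilde h(s)}\ \le\
\max\Bigl\{M,\ \frac N2,\ \frac F{2\sqrt{2M}}\Bigr\}\ \le\
\max\Bigl\{M,\ \frac Q{\sqrt2}\Bigr\}.
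\end{equation}
In particular $Q\ge\sqrt2\,M(2^{\tilde h(s)}-1)$, which implies \eqref{eq:main}.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:point} with $g=g_0$ and $m=\lg(2M)$. The extension satisfies
\eqref{eq:serial} and agrees with $g_0$, so it satisfies every structural
constraint. Thus $\tilde h(s)\le\sigma(g_0,m)$. Substituting $c(g_0)\le\lg N$ and
$g_0(V)=\lg F$ into \eqref{eq:sigma} gives the first inequality. The second is
Lemma~\ref{lem:count}.
\end{proof}

\subsection{Parallel Bounds}

The same point gives the parallel bound \cite[Theorem 3.5]{DGKDZ26} for structural
constraints. It even bounds the average communication per processor.

\begin{thm}\label{thm:parallel}
Add any structural constraints to the parallel program. Then every schedule
satisfies
\[
Q_{\max}\ \ge\ Q/P\ \ge\ \sqrt2\,M\bigl(2^{\tilde h(s\mid p)}-1\bigr).
\]
\end{thm}

\begin{proof}
Take $g=g_0$ and $m=\lg(2M)$ again, and let $\pi=\min\{\sigma,\lg P\}$. In
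\eqref{eq:point}, replace $\sigma\mathbf 1_{s\in Y}$ by the polymatroid
$\min\{\sigma\mathbf 1_{s\in Y}+\pi\mathbf 1_{p\in Y},\,\sigma\}$. Values on sets
without $p$ do not change, while $h(p)=\pi$ and $h(sp)=\sigma$. This point is
feasible and has $h(s\mid p)=\sigma-\pi$. The previous proof showed that
$M2^\sigma\le\max\{M,Q/\sqrt2\}$, so
\[
M\,2^{\tilde h(s\mid p)}\le\max\{M,\ M2^\sigma/P\}
\le\max\{M,\ Q/(\sqrt2P)\}.\qedhere
\]
\end{proof}

\section{Sparse Bounds}

\subsection{Dimension, nnz, degree, and spectral constraints}

The constraints on dimensions, nonzero counts, degree norms, and reduction counts
in \cite[Sections 4.1--4.3]{DGKDZ26} involve only $i$, $j$, and $k$, so they are
structural. So is the unconditional spectral constraint of
\cite[Theorem 4.5]{DGKDZ26}, an upper bound on $h(ij)-\frac12(h(i)+h(j))$. Its
conditional version is the only sparsity inequality displayed there that mentions
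$s$. It follows from the unconditional one, since every polymatroid satisfies
\[
h(ij\mid s)-\frac{h(i\mid s)+h(j\mid s)}2
=\frac{h(i\mid js)+h(j\mid is)}2
\le\frac{h(i\mid j)+h(j\mid i)}2
=h(ij)-\frac{h(i)+h(j)}2 .
\]
All these constraints affect the serial program through a single number.

\begin{prop}\label{prop:exact}
Add valid constraints involving only $i,j,k$ to the serial program. Let $c^*$ be
the infimum of $c(g)$ over the polymatroids $g$ on $V$ that satisfy them and have
$g(V)=\lg F$. Then
\[
\tilde h(s)=\max\bigl\{0,\ c^*-\lg(2M),\ \lg F-\tfrac32\lg(2M)\bigr\}.
\]
\end{prop}

\begin{proof}
Let $m=\lg(2M)$. Applying Lemma~\ref{lem:point} to each such $g$ gives the upper
bound. Conversely, a feasible $h$ has $h(X)\le h(Xs)\le h(s)+m$ for each pair $X$,
so $h(s)\ge c^*-m$. Han's inequality \cite{Han78}, which here is two uses of
submodularity, gives
\[
3h(s)+3m\ \ge\ h(ijs)+h(jks)+h(iks)\ \ge\ h(Vs)+h(js)+h(iks)\ \ge\ 2h(Vs)+h(s).
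\]
Since $h(Vs)=\lg F$, we get $h(s)\ge\lg F-\frac32m$.
\end{proof}

\subsection{The summed memory constraint}

The numerical bounds of \cite{DGKDZ26} use the tighter constraint
$\sum_X2^{h(X\mid s)}\le2M$, with the sum over the three pairs.
Lemma~\ref{lem:point} with $g=g_0$ and $m=\lg(2M/3)$ gives a point that satisfies
it. Hence, under any structural constraints, this variant of the serial program
has
\[
M\,2^{\tilde h(s)}\le
\max\bigl\{M,\ \tfrac32N,\ (\tfrac32)^{3/2}F/\sqrt M\bigr\}.
\]

\subsection{Other constraints}\label{sec:general}

An inequality might hold for the segments of every schedule without being
structural, or might involve an auxiliary variable such as $i-j$. Such a
hypothesis says nothing about the point \eqref{eq:point}, so here we use the
argument of \cite{DGKDZ26}.

If processor $p$ executes a flop after making $\tau$ transfers, give the flop the
\emph{segment} label $s=(p,\lfloor\tau/M\rfloor)$. The \emph{entropy vector} of a
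schedule lists the joint entropies of $i,j,k,s,p$, and of any auxiliary variables,
for a uniformly random flop.

\begin{thm}[{\cite[Theorems 3.4 and 3.5]{DGKDZ26}}]\label{thm:general}
Add any constraints satisfied by the entropy vector of every schedule. Then
$Q_{\max}\ge M(2^{\tilde h(s\mid p)}-1)$, and \eqref{eq:main} holds when $P=1$.
\end{thm}

\begin{proof}
A segment contains at most $M$ transfers. An input entry used in it is present at
its start or is loaded during it. An output entry updated in it is present at its
end or is stored during it. So, given $s$, each pair of indices has at most $2M$
possible values. The flop determines $s$, which determines $p$, so the entropy
vector satisfies \eqref{eq:serial} and \eqref{eq:parallel} and is feasible. Given
$p$, the label $s$ has at most $1+Q_{\max}/M$ values. Hence
$\tilde h(s\mid p)\le\lg(1+Q_{\max}/M)$. When $P=1$, the variable $p$ is constant
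and can be dropped.
\end{proof}

\section{Discussion, Conclusion, and Future Work}

Under structural constraints, the entropic lower bound is a consequence of
$Q\ge\max\{N,F/(2\sqrt M)\}$. Statistics of the loop indices remain useful when
$N$ is unknown, since they certify $N\ge2^{c^*}$. Once $N$ and $F$ are known, even
exact knowledge of the entropies of the loop indices cannot push the program
\eqref{eq:serial} past the counting bound.

Any stronger use of the framework must therefore rule out the point
\eqref{eq:point}. This gives a quick test for a proposed inequality. It would be
interesting to find efficiently computable inequalities that hold for every
schedule and exclude this point by a large margin on matrices met in practice.

\begin{thebibliography}{99}
\small

\bibitem{ANS17}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu.
What do Shannon-type inequalities, submodular width, and disjunctive Datalog have
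to do with one another? In \emph{PODS}, 2017.

\bibitem{BDHS11}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz.
Minimizing communication in numerical linear algebra.
\emph{SIAM J. Matrix Anal. Appl.} 32(3):866--901, 2011. arXiv:0905.2485.

\bibitem{DGKDZ26}
G.~Dinh, V.~Goyal, R.~Kimmerer, J.~Demmel, and Z.~Zhang.
Information-theoretic communication lower bounds for sparse matrix multiplication.
arXiv:2611.40250, 2026.

\bibitem{ES09}
D.~Eppstein and E.~S. Spiro.
The $h$-index of a graph and its application to dynamic subgraph statistics.
arXiv:0904.3741, 2009.

\bibitem{Han78}
T.~S. Han.
Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control} 36:133--156, 1978.

\bibitem{HK81}
J.-W. Hong and H.~T. Kung.
I/O complexity: the red-blue pebble game. In \emph{STOC}, 326--333, 1981.

\bibitem{ITT04}
D.~Irony, S.~Toledo, and A.~Tiskin.
Communication lower bounds for distributed-memory matrix multiplication.
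\emph{J. Parallel Distrib. Comput.} 64(9):1017--1026, 2004.

\bibitem{KNNOZ18}
A.~Kara, H.~Q. Ngo, M.~Nikolic, D.~Olteanu, and H.~Zhang.
Counting triangles under updates in worst-case optimal time.
arXiv:1804.02780, 2018.

\bibitem{LW49}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bull. Amer. Math. Soc.} 55:961--962, 1949.

\bibitem{Lov83}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer, 1983.

\bibitem{MC16}
F.~Mat\'u\v{s} and L.~Csirmaz.
Entropy region and convolution.
\emph{IEEE Trans. Inform. Theory} 62(11), 2016. arXiv:1310.5957.

\bibitem{SLLG17}
T.~M. Smith, B.~Lowery, J.~Langou, and R.~A. van de Geijn.
A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

\bibitem{Yeu02}
R.~W. Yeung.
\emph{A First Course in Information Theory}. Kluwer, 2002.

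\end{thebibliography}
\end{document}
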